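# A Short Proof of the Prediction Guarantee for Random Projection Filter Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the finite-sample guarantee of Farahmand, Pourazarm, and Nikovski [2017] for time series prediction with a Random Projection Filter Bank (RPFB). The proof consists of two union bounds and an identity for the squared loss. Its only external ingredient is the scalar Azuma–Hoeffding inequality. The published statement is false as printed, so we prove it with three corrections: the discrepancy is two-sided, one constant depends on the number of true poles, and the failure probability is bounded away from 1. Counterexamples show that none of the three can be dropped. The estimator, the class of processes, and the rates are preserved, and the logarithmic factor in the estimation error improves.

## 1 Introduction

This paper gives a short proof of the main theorem of Farahmand, Pourazarm, and Nikovski [2017], hereafter FPN. The theorem concerns a predictor that passes a bounded time series through $n$ first-order filters with random poles and fits a linear combination of their outputs by constrained least squares. It bounds the prediction error by an estimation term, an approximation term, and the discrepancy of Kuznetsov and Mohri [2015]. It is Theorem 1 of FPN and Theorem 8 of their extended version, whose numbering we use when citing them.

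The original proof, the only one we know of, passes through nine intermediate results. It covers the whole disc with random poles and controls the squared-loss class uniformly, using concentration and contraction theorems for sequential Rademacher complexity [Rakhlin et al., 2014]. Neither step is needed. Only the $M$ true poles have to be approximated, and the noise affects the comparison between two filters only through its correlations with the $T$ lags of the input.

The ideas that we combine are standard. The statistical step is the basic inequality of least squares [van de Geer, 2000]. It is closest to the slow-rate argument for the Lasso as presented by Chatterjee [2013], with lags in place of covariates. Ziemann et al. [2022], among others, use a basic inequality with martingale noise. Moving each true pole to a nearby available pole is the idea of FPN, and appears with deterministic grids in Shah et al. [2012]. The Lipschitz estimate for a pole, the loss decomposition (1), and the truncation argument are also in FPN, and we reprove them. Brock and Nagler [2026] use a two-sided discrepancy for excess risk bounds and point out that a change of noise variance shifts it.

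The first contribution of this work is the proof (Section 4). The second is a set of counterexamples showing why the printed statement has to be corrected (Section 5). The proof does not depend on them.

## 2 Prediction Error and Discrepancy

Let $X_1,\dots,X_{T+2}$ be real random variables with $|X_t|\le B$ almost surely, and put $X_t=0$ for $t\le0$. For a predictor $h$, possibly complex-valued, write $h_t=h(X_{1:t})$. For $1\le t\le T+1$, define

$$Y_t=X_{t+1},\qquad h^*_t=\mathbb E[Y_t\mid X_{1:t}],\qquad \xi_t=Y_t-h^*_t,\qquad \sigma_t^2=\mathbb E[\xi_t^2\mid X_{1:t}].$$

Thus $|h^*_t|\le B$ and $|\xi_t|\le 2B$. We write $\|u\|_T^2=\frac1T\sum_{t=1}^T|u_t|^2$. Logarithms are natural.

Since $\xi_t$ has conditional mean zero, the conditional risk of a fixed predictor is

$$L_t(h)\triangleq\mathbb E\big[|h_t-Y_t|^2\mid X_{1:t}\big]=|h_t-h^*_t|^2+\sigma_t^2. \tag{1}$$

The right-hand side defines $L_t$ for all predictors at once, so we may also evaluate it at a data-dependent one.

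**Definition 1** (Discrepancy). *Let $D(h)=L_{T+1}(h)-\frac1T\sum_{t=1}^TL_t(h)$. The one-sided and two-sided discrepancies of a class $\mathcal H$ are*

$$\Delta(\mathcal H)=\sup_{h\in\mathcal H}D(h),\qquad \bar\Delta(\mathcal H)=\sup_{h\in\mathcal H}|D(h)|.$$

The first is the definition that FPN take from Kuznetsov and Mohri [2015]. By (1), every $h$ satisfies

$$|h_{T+1}-h^*_{T+1}|^2=\|h-h^*\|_T^2+D(h)+V,\qquad V\triangleq\frac1T\sum_{t=1}^T\sigma_t^2-\sigma_{T+1}^2. \tag{2}$$

The term $V$ does not depend on $h$, and it vanishes when the conditional variance is constant. Identity (2) reduces the problem to bounding the in-sample error $\|h-h^*\|_T^2$.

## 3 The RPFB Predictor

Fix $0<\varepsilon_0<1$, $\Lambda>0$, and integers $n\ge M\ge1$. Let $\rho=1-\varepsilon_0$ and $\mathbb D=\{z\in\mathbb C:|z|\le\rho\}$. At time $t$, the filter with pole $z\in\mathbb D$ outputs

$$\phi_t(z)=\sum_{k\ge0}z^kX_{t-k}.$$

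As in FPN, we assume that there are deterministic poles $z_1,\dots,z_M\in\mathbb D$ and weights $w$ such that

$$h^*_t=\sum_{i=1}^Mw_i\phi_t(z_i)\quad(1\le t\le T+1),\qquad\|w\|_2\le\Lambda. \tag{3}$$

Draw $Z_1,\dots,Z_n$ independently and uniformly from $\mathbb D$, and let

$$\tilde{\mathcal H}_\Lambda=\Big\{h:\ h_t=\sum_{j=1}^n\alpha_j\phi_t(Z_j),\ \|\alpha\|_2\le\Lambda\Big\}.$$

The weights $w$ and $\alpha$ may be both real or both complex. The truncation $\mathsf{Tr}_B$ is the projection onto $\{u\in\mathbb C:|u|\le B\}$. The estimator is

$$\hat h'\in\operatorname*{argmin}_{h\in\tilde{\mathcal H}_\Lambda}\|h-Y\|_T^2,\qquad\hat h=\mathsf{Tr}_B[\hat h'].$$

From now on, $\Delta$ and $\bar\Delta$ denote the discrepancies of $\tilde{\mathcal H}_{\Lambda,B}=\{\mathsf{Tr}_B[h]:h\in\tilde{\mathcal H}_\Lambda\}$.

FPN assume $B\ge1$, $T\ge2$, and $\Lambda\ge\varepsilon_0/(B^2\sqrt n)$. They assert that for $\delta>0$, with probability at least $1-\delta$,

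$$|\hat h_{T+1}-h^*_{T+1}|^2\le R+2\Delta, \tag{4}$$

where, for some constants $c_1,c_2>0$,

$$R\triangleq\frac{c_1B^2\Lambda}{\varepsilon_0}\log^3(T)\sqrt{\frac{n\log(1/\delta)}T}+\frac{c_2B^2\Lambda^2}{\varepsilon_0^4}\,\frac{\log(20n/\delta)}n .$$

As usual, we read "constants" as independent of the process and of the parameters displayed in $R$. Since $M$ is not displayed, dependence on $M$ is left open.

## 4 Theoretical Guarantees

Fix $\delta\in(0,1)$ and set

$$e_{\rm app}=\frac{8M^2B^2\Lambda^2}{\varepsilon_0^4}\,\frac{\log(2M/\delta)}n,\qquad e_{\rm est}=\frac{8B^2\Lambda}{\varepsilon_0}\sqrt{\frac{2n\log(4T/\delta)}T}.$$

Section 4.1 bounds the approximation error and Section 4.2 the estimation error. Section 4.3 substitutes both into (2).

### 4.1 Filter Approximation Error

**Lemma 1.** *With probability at least $1-\delta/2$, some $\tilde h\in\tilde{\mathcal H}_\Lambda$ satisfies $|\tilde h_t-h^*_t|^2\le e_{\rm app}$ for all $1\le t\le T+1$.*

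*Proof.* Fix $M$ disjoint groups of $m=\lfloor n/M\rfloor\ge n/(2M)$ indices. Let $Z_{j(i)}$ be the pole in group $i$ nearest to $z_i$, and let $d_i=|Z_{j(i)}-z_i|$. Define

$$\tilde h_t=\sum_{i=1}^Mw_i\phi_t(Z_{j(i)}).$$

The indices $j(i)$ are distinct, so $\tilde h\in\tilde{\mathcal H}_\Lambda$. On the convex set $\mathbb D$ we have $|\phi_t'(z)|\le B\sum_{k\ge1}k\rho^{k-1}=B/\varepsilon_0^2$. The Cauchy–Schwarz inequality therefore gives

$$|\tilde h_t-h^*_t|^2\le\frac{B^2\Lambda^2}{\varepsilon_0^4}\sum_{i=1}^Md_i^2. \tag{5}$$

For $0<r\le2$, the disc $z_i+\frac r2(\mathbb D-z_i)$ is contained in $\mathbb D$ by convexity. It lies within distance $r$ of $z_i$ and occupies a fraction $r^2/4$ of the area of $\mathbb D$. Hence

$$\mathbb P\{d_i>r\}\le e^{-mr^2/4}. \tag{6}$$

This also holds for $r>2$, because $d_i\le2$. Take $r^2=8M\log(2M/\delta)/n$, which makes (6) at most $\delta/(2M)$. By a union bound, all $d_i\le r$ with probability at least $1-\delta/2$. On this event, (5) is at most $e_{\rm app}$. $\square$

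### 4.2 Estimation Error

We use the Azuma–Hoeffding inequality [Hoeffding, 1963; Azuma, 1967]: if $\eta_1,\dots,\eta_T$ are real martingale differences with $|\eta_t|\le c$, then $\mathbb P\{|\sum_t\eta_t|>s\}\le2e^{-s^2/(2Tc^2)}$ for every $s>0$.

**Lemma 2.** *With probability at least $1-\delta/2$, every $h\in\tilde{\mathcal H}_\Lambda$ satisfies*

$$\|\hat h'-h^*\|_T^2\le\|h-h^*\|_T^2+e_{\rm est}.$$

*Proof.* For each lag $0\le k<T$, let $N_k=\sum_{t=1}^T\xi_tX_{t-k}$. Its summands are bounded by $2B^2$ and are martingale differences for the filtration $\sigma(X_{1:t+1})$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$,

$$\max_{0\le k<T}|N_k|\le s\triangleq B^2\sqrt{8T\log(4T/\delta)}.$$

On this event, every $h\in\tilde{\mathcal H}_\Lambda$, with weights $\alpha$, satisfies

$$\Big|\sum_{t=1}^T\xi_th_t\Big|=\Big|\sum_{j=1}^n\alpha_j\sum_{k=0}^{T-1}Z_j^kN_k\Big|\le\frac{\|\alpha\|_1\,s}{\varepsilon_0}\le\frac{\sqrt n\,\Lambda s}{\varepsilon_0}=\frac{T e_{\rm est}}4 .$$

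Now substitute $Y=h^*+\xi$ into $\|\hat h'-Y\|_T^2\le\|h-Y\|_T^2$ and expand the squares:

$$\|\hat h'-h^*\|_T^2\le\|h-h^*\|_T^2+\frac2T\operatorname{Re}\sum_{t=1}^T\xi_t(\hat h'_t-h_t)\le\|h-h^*\|_T^2+e_{\rm est}.\qquad\square$$

### 4.3 Finite-Sample Bound for the Predictor

**Theorem 3.** *Assume $|X_t|\le B$ almost surely and (3). Let $n\ge M$, $T\ge1$, and $0<\delta<1$. With probability at least $1-\delta$,*

$$|\hat h_{T+1}-h^*_{T+1}|^2\ \le\ e_{\rm est}+e_{\rm app}+\Delta+V\ \le\ e_{\rm est}+2e_{\rm app}+2\bar\Delta. \tag{7}$$

*In particular, if $T\ge2$ and $\delta\le1/2$, then on the same event*

$$|\hat h_{T+1}-h^*_{T+1}|^2\le R+2\bar\Delta,\qquad\text{with } c_1=68,\quad c_2=16M^2. \tag{8}$$

*Whenever $V\le0$, one may replace $\bar\Delta$ by $\Delta$ in both (7) and (8).*

*Proof.* Work on the intersection of the events of Lemmas 1 and 2. Truncation is the projection onto a convex set containing $h^*_t$, so it cannot increase the distance to $h^*_t$. Therefore

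$$\|\hat h-h^*\|_T^2\le\|\hat h'-h^*\|_T^2\le\|\tilde h-h^*\|_T^2+e_{\rm est}\le e_{\rm app}+e_{\rm est}.$$

Identity (2) and $D(\hat h)\le\Delta$ give the first inequality of (7).

Next let $g=\mathsf{Tr}_B[\tilde h]\in\tilde{\mathcal H}_{\Lambda,B}$. Both $|g_{T+1}-h^*_{T+1}|^2$ and $\|g-h^*\|_T^2$ lie in $[0,e_{\rm app}]$, so (2) gives

$$|D(g)+V|\le e_{\rm app}.$$

Hence $V\le e_{\rm app}+\bar\Delta$, which together with $\Delta\le\bar\Delta$ proves the second inequality. If $V\le0$, the same display gives $\Delta\ge D(g)\ge-e_{\rm app}$. Then $V\le0\le e_{\rm app}+\Delta$, so $\Delta$ can replace $\bar\Delta$.

Finally, for $T\ge2$ and $\delta\le1/2$,

$$\log\frac{4T}\delta\le3\log T+\log\frac1\delta\le\frac{4\log(T)\log(1/\delta)}{\log2}\le\frac{4\log^6(T)\log(1/\delta)}{\log^62}.$$

Since $16\sqrt2/\log^32<68$ and $2M\le20n$, we get $e_{\rm est}+2e_{\rm app}\le R$. $\square$

Inequality (8) is the corrected theorem of FPN. For $\delta\le1/2$, their printed inequality (4) holds whenever the last conditional variance is at least the average of the earlier ones, for example with i.i.d. innovations. Inequality (7) is stronger than (8). It has $\sqrt{\log(4T/\delta)}$ in place of $\log^3(T)\sqrt{\log(1/\delta)}$, and $\log(2M/\delta)$ in place of $\log(20n/\delta)$. The lower bounds that FPN impose on $B$ and $\Lambda$ are not needed.

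*Remark 1.* If $\|w\|_1\le\Lambda$, both constants are absolute. In Lemma 1, send each $z_i$ to the nearest of all $n$ poles. Weights that land on the same pole add up, but still $\|\alpha\|_2\le\|w\|_1\le\Lambda$. The error is at most $B\Lambda\varepsilon_0^{-2}\max_id_i$, and (6) holds with $m=n$. Taking $r^2=4\log(2M/\delta)/n$ gives (8) with $c_2=8$.

*Remark 2.* In Lemma 1 the $d_i$ are independent, and integrating (6) gives $\mathbb E\,e^{md_i^2/8}\le2$. By Markov's inequality, $\sum_id_i^2\le16M(M+\log(2/\delta))/n$ with probability at least $1-\delta/2$. Using this in (5), together with $\log(20n/\delta)\ge\log(20M)$, gives (8) with $c_2=32M(1+M/\log(20M))$. Section 5.2 shows that this is optimal up to an absolute factor.

## 5 Counterexamples

Each example below satisfies all the hypotheses of FPN and isolates one correction.

### 5.1 Sign of the Discrepancy

Take $B=M=\Lambda=1$, $\varepsilon_0=1/2$, $S=n^2$, and $T=2S$. Let $X_1,\dots,X_S$ be independent uniform signs, and let $X_t=0$ for $t>S$. Then $h^*=0$ and $V=(S-1)/(2S)$.

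Every $h\in\tilde{\mathcal H}_{\Lambda,B}$ has $|h_{T+1}|\le\sqrt n\sum_{k>S}2^{-k}=\sqrt n\,2^{-S}$. By (2),

$$\Delta\le n4^{-S}-\frac{S-1}{2S}\longrightarrow-\frac12\qquad(n\to\infty).$$

For any fixed $c_1$, $c_2$, and $\delta\in(0,1)$, we also have $R\to0$. The right-hand side of (4) is eventually negative, so (4) fails with probability one.

The cause is Equation (35) of FPN, which bounds both $D(\hat h)$ and $-D(\tilde h)$ by $\Delta$. That step is valid with $\bar\Delta$.

### 5.2 Effect of the Number of Poles

Take $B=1$, $\varepsilon_0=1/2$, $\delta=1/4$, $n=M$, and $\Lambda=1/(2\sqrt M)$. Let $X_1=1$ and $X_t=1/2$ for $t\ge2$. Then $\phi_t(1/2)=1$ and $h^*_t=1/2$ for all $t$. So (3) holds with $z_i=1/2$ and $w_i=1/(2M)$. The class in FPN allows repeated poles.

Fix $M$ and let $T\to\infty$. We have $\phi_t(z)\to1/(2(1-z))$ uniformly on $\mathbb D$. Thus $h_t$ converges as $t\to\infty$, uniformly over $h\in\tilde{\mathcal H}_{\Lambda,B}$ and over the poles. Since $V=0$, identity (2) gives $\bar\Delta\to0$ uniformly. By Cauchy–Schwarz,

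$$|\hat h_{T+1}|\le\frac{\sqrt Q}4+o(1),\qquad Q\triangleq\frac1n\sum_{j=1}^n|1-Z_j|^{-2}.$$

Rotation invariance gives $\mathbb EQ=\sum_{k\ge0}\mathbb E|Z_1|^{2k}\le4/3$. By Markov's inequality, $Q\le9/4$ with probability at least $11/27>\delta$. On that event the squared error is at least $(1/2-3/8)^2-o(1)$. Meanwhile $R\to4c_2\log(80M)/M^2$. Hence either of (4) and (8) requires

$$c_2\ge\frac{M^2}{256\log(80M)}.$$

The dependence on $M$ is lost in Lemma 4 of FPN. Its step (b) uses $|\sum_iw_ia_i|^2\le\sum_i|w_i|^2|a_i|^2$, which is false in general. That lemma also does not account for several true poles sharing the same nearest random pole.

### 5.3 Failure Probability Close to One

Take $B=M=1$, $T=3$, $\Lambda=n^{-1/2}$, and $\rho\le1/2$. Let the $X_t$ be independent uniform signs, so that $h^*=0$ and $V=0$.

Since $\|\alpha\|_1\le1$, every predictor, truncated or not, satisfies $|h_t-aX_t|\le2\rho$, where $a=\sum_j\alpha_j$ ranges over all scalars of modulus at most 1. By (2), $\bar\Delta=O(\rho)$. The empirical risk is

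$$|a-b|^2+1-b^2+O(\rho),\qquad b\triangleq\frac13\sum_{t=1}^3X_tX_{t+1}\in\{\pm\tfrac13,\pm1\}.$$

Every minimizer therefore has $a=b+O(\sqrt\rho)$, and the squared error is always at least $1/9-O(\sqrt\rho)$. All implied constants are absolute. On the other hand, $R+2\bar\Delta\to0$ as $n\to\infty$, $\rho\to0$, and $\delta\uparrow1$.

So (8) cannot hold uniformly over $\delta\in(0,1)$. The cause is the last line of Equation (38) of FPN, which bounds $\log(8e^4/\delta)$ by a multiple of $\log(1/\delta)$. Inequality (7) covers the whole range of $\delta$.

## 6 Conclusion

Once corrected, the RPFB guarantee follows from a union bound over the true poles, a union bound over the lags, and identity (2). The constants are explicit, and their dependence on the number of true poles is determined up to an absolute factor. We have not addressed when the discrepancy is small, a question that FPN also leave open.
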